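# Residual Localization and the Dimension-Free Complexity of a Coordinate Predictor–Corrector Method for Monotone Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate proximal predictor–corrector (CPPC) method of Wang and Xia solves monotone absolute value equations $Ax-|x|=b$. It performs best in experiments with localized residuals and local coupling, yet its known iteration bounds grow like $n^2$. We determine when localization removes the dimension. Let $V(j)$ bound the number of unknowns within $j$ couplings of the support of the initial residual. For every nondecreasing $V$ with $V(j)\ge3j+1$, the worst-case best-iterate residual after $K$ iterations, over all dimensions, has exact order $\bigl(1+\sum_{1\le j\le\sqrt K}1/V(j)\bigr)^{-1/2}$. A dimension-free guarantee therefore exists if and only if $\sum_j1/V(j)=\infty$. The sharp rate is $(\log K)^{-1/2}$ for fixed bandwidth, and there is no such guarantee on planar grids. Under a positive monotonicity margin we prove a dimension-free bound for every $V$ and show that it is sharp for polynomial growth. The lower bounds hold for every coordinate selection rule.

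**Keywords:** absolute value equation; monotone equation; predictor–corrector method; residual localization; worst-case complexity

**MSC:** 65H10, 65K05, 90C60

## 1. Introduction

The absolute value equation (AVE)

$$
\Phi(x):=Ax-|x|-b=0,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n, \tag{1}
$$

is an equivalent form of the linear complementarity problem; see [2] and the survey [3]. When $\Phi$ is monotone, one can apply extragradient and hyperplane projection methods [4, 5, 6]. These evaluate $\Phi$ at a predictor point and use the result to correct the current iterate.

Wang and Xia [1] showed that $\Phi$ is monotone exactly when $(A+A^\top)/2\succeq I$. Building on the mini-extragradient idea of Liu and Xia [7], they introduced CPPC, whose predictor changes a single coordinate. The method needs neither a line search nor a bound on $\|A\|$. For normalized data, their best-iterate residual bound is $O(n/\sqrt K)$. With a monotonicity margin $m>0$, their iteration bound is $O(n^2m^{-2}\log(1/\varepsilon))$.

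The experiments in [1] nevertheless favor CPPC on large problems, provided that the residual is localized and the coupling is local. This raises a question that does not appear to have been studied: *do these two properties bound the number of iterations independently of $n$?* Such bounds are known for local PageRank iterations [8]. They rely on conservation of a nonnegative mass, which a general monotone AVE lacks.

We show that the answer depends on the volume growth $V$ of the coupling graph around the initial residual. The worst-case residual has exact order

$$
\Bigl(1+\sum_{1\le j\le\sqrt K}\frac1{V(j)}\Bigr)^{-1/2}.
$$

The answer is thus positive for band matrices. It is negative for five-point stencils, even if the initial residual has one nonzero entry. With a margin, $O(T\,V(CT))$ iterations suffice, where $T=m^{-1}\log(1/\varepsilon)$. Even without localization, this improves the factor $n^2m^{-2}$ to $nm^{-1}$. The lower bounds allow any choice of coordinates, so the adaptive selection suggested in [1] cannot improve these worst-case orders.

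The upper bounds use exponential weights in the manner of Combes and Thomas [9]. The main lower bound tests the iterates against an undamped wave, an idea related to Haraux's equivalence between stabilization and observability [10]. The wave lives on the alternating chain of Su, Schrieffer and Heeger [11].

Section 2 recalls the method and estimates its step length. Sections 3 and 4 prove the upper and lower bounds. Section 5 applies them to structured matrices.

## 2. AVE structure and the CPPC iteration

Unmarked norms are Euclidean or spectral, $\operatorname{sym}(M)=(M+M^\top)/2$, and vector inequalities are componentwise. We fix the algorithmic parameters $0<\rho<1$ and $\ell>0$, and a norm bound $L>0$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\rho,\ell,L$. We write $f\asymp g$ for $cg\le f\le Cg$.

### 2.1. Admissible instances and volume profiles

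Put $M=A-I$, so that $\Phi(x)=Mx-b+2\min\{x,0\}$. An instance $(A,b,x^0)$ is *admissible with margin* $m\ge0$ if

$$
\operatorname{sym}(M)\succeq mI,\qquad \|M\|\le L,\qquad \|x^0-x^*\|\le1 \tag{2}
$$

for some solution $x^*$. If no margin is mentioned, we take $m=0$. The last condition is a normalization, since a positive scaling of $(b,x^0)$ scales all iterates. Under (2), $\Phi$ is $(L+2)$-Lipschitz and

$$
\langle\Phi(x)-\Phi(y),x-y\rangle\ge m\|x-y\|^2 .
$$

The *coupling graph* joins distinct indices $i,j$ when $a_{ij}\ne0$ or $a_{ji}\ne0$. Let $\delta_i$ be the graph distance from $i$ to the support of $\Phi(x^0)$. A nondecreasing function $V:\{0,1,\dots\}\to[1,\infty)$ is a *profile* of the instance if

$$
\#\{i:\delta_i\le j\}\le V(j)\qquad\text{for all }j.
$$

For real arguments set $V(s)=V(\lfloor s\rfloor)$, and define

$$
H(T):=1+\sum_{1\le j\le T}\frac1{V(j)} .
$$

### 2.2. Step length and Fejér decrease

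CPPC uses the steps $\gamma_i=\rho/\max\{M_{ii},\ell\}$ and the proximal residual of [1, Section 2.2], which can be written as

$$
R_i(x)=\min\Bigl\{(Mx-b)_i,\ \frac{(Mx-b)_i+2x_i}{1+2\gamma_i}\Bigr\}.
$$

Removing the denominator gives $\Phi_i(x)$. Hence

$$
|R_i(x)|\le|\Phi_i(x)|\le(1+2\gamma_i)|R_i(x)|. \tag{3}
$$

If $R(x^k)=0$, the method stops, and we regard the sequence as constant from then on. Otherwise it selects an index $i=i_k$ maximizing $|R_i(x^k)|$ and sets

$$
\begin{aligned}
d^k&=\gamma_iR_i(x^k)e_i,& y^k&=x^k-d^k,& v^k&=\Phi(y^k),\\
\lambda_k&=\langle v^k,d^k\rangle/\|v^k\|^2,& x^{k+1}&=x^k-\lambda_kv^k .
\end{aligned}
$$

Both branches of the minimum satisfy $R_i(x^k)=(Mx^k-b)_i+2\min\{y_i^k,0\}$. This gives the alignment identity of [1, Lemma 4.1]:

$$
v_i^k=(\gamma_i^{-1}-M_{ii})\,d_i^k\qquad(i=i_k). \tag{4}
$$

Throughout, we write

$$
r^k:=\Phi(x^k),\qquad t_k:=\sum_{j<k}\lambda_j,\qquad \Gamma:=\frac{\rho}{(1-\rho)\ell}.
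$$

The first lemma shows that the step length measures how concentrated the residual is.

**Lemma 2.1 (Step length).** *At every nonterminal iteration,*

$$
\|d^k\|^2\le\Gamma\langle v^k,d^k\rangle,\qquad 0<\lambda_k\le\Gamma,\qquad \|v^k\|\asymp\|r^k\|,\qquad \lambda_k\asymp\frac{\|r^k\|_\infty^2}{\|r^k\|^2}.
$$

*Except for the lower bound in the last relation, this holds for any choice of $i_k$ with $R_{i_k}(x^k)\ne0$.*

*Proof.* We have $\rho/\max\{L,\ell\}\le\gamma_i\le\Gamma$ and $\Gamma^{-1}\le\gamma_i^{-1}-M_{ii}\le\gamma_i^{-1}$. Thus (4) gives the first inequality and $\langle v^k,d^k\rangle\asymp\|d^k\|^2$. By Cauchy–Schwarz, $\|d^k\|\le\Gamma\|v^k\|$ and $\lambda_k\le\Gamma$.

By (3), also $\|d^k\|\le\Gamma\|r^k\|_\infty$. Since $\|r^k-v^k\|\le(L+2)\|d^k\|$, we obtain $\|v^k\|\asymp\|r^k\|$ and $\lambda_k\asymp\|d^k\|^2/\|r^k\|^2$. Finally, the greedy choice and (3) give $\|d^k\|\ge c\|r^k\|_\infty$. ∎

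We next keep the margin term in the Fejér inequality of [1, Lemma 4.2].

**Lemma 2.2 (Fejér decrease).** *For any choice of coordinates,*

$$
\sum_k\lambda_k^2\|r^k\|^2\le C,\qquad \sum_k\lambda_k\|d^k\|^2\le\Gamma,\qquad \|x^k-x^*\|\le e^{-cmt_k}.
$$

*Proof.* Expand the corrector and use $\langle v^k,y^k-x^*\rangle\ge m\|y^k-x^*\|^2$ to get

$$
\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\lambda_k\langle v^k,d^k\rangle-2m\lambda_k\|y^k-x^*\|^2 .
$$

Hence $\sum_k\lambda_k^2\|v^k\|^2=\sum_k\lambda_k\langle v^k,d^k\rangle\le1$, and Lemma 2.1 gives the first two claims. Since $m\le L$ and $x^k=y^k+d^k$,

$$
\Gamma^{-1}\|d^k\|^2+2m\|y^k-x^*\|^2\ge cm\|x^k-x^*\|^2 .
$$

The squared distance therefore contracts by the factor $1-cm\lambda_k$, which proves the third claim. ∎

## 3. Convergence and rate analysis

In this section the instance is admissible with profile $V$, and the coordinates are chosen greedily.

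### 3.1. Finite propagation and best-iterate rate

The support of the residual can grow at every iteration. Most of its norm, however, travels at bounded speed in the time $t_k$.

**Lemma 3.1 (Finite propagation).** *There is a constant $C_1$ such that, if $0<\varepsilon\le1/2$ and $\|r^k\|>\varepsilon$, then*

$$
\lambda_k\ge\frac c{V(s_k)},\qquad s_k:=C_1\bigl(t_k+\log(1/\varepsilon)\bigr).
$$

*Proof.* Fix $s>0$ and let $W$ be diagonal with entries $2^{\min\{\delta_i,\lceil s\rceil\}}$. Group the indices by weight. Then $M$ is block tridiagonal, and each of its three block diagonals has norm at most $L$. Thus $\|WMW^{-1}\|\le4L$, and $\Phi$ is $(4L+2)$-Lipschitz in the norm $\|W\cdot\|$.

By (3), $\|Wd^j\|\le\Gamma\|Wr^j\|$. Consequently $\|Wv^j\|\le C\|Wr^j\|$ and

$$
\|Wr^{j+1}\|\le(1+C\lambda_j)\|Wr^j\| .
$$

Since $\|Wr^0\|=\|r^0\|\le L+2$, it follows that

$$
\Bigl(\sum_{\delta_i>s}|r_i^k|^2\Bigr)^{1/2}\le(L+2)\,2^{-s}e^{Ct_k}.
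$$

For $s=s_k$ and $C_1$ large, the right side is at most $\varepsilon/2$. The remaining entries, at most $V(s_k)$ in number, then carry three quarters of $\|r^k\|^2$. Apply Lemma 2.1. ∎

**Theorem 3.2 (Best-iterate rate).** *If $K\ge1$, $T>0$ and $T\min\{T,V(T)\}\le K$, then*

$$
\min_{0\le k\le K}\|r^k\|\le C\,H(T)^{-1/2}.
$$

*In particular, this holds with $T=\sqrt K$.*

*Proof.* Suppose that $\|r^k\|>\varepsilon$ for all $k\le K$, where $0<\varepsilon\le1/2$. Since $\|r^0\|\le L+2$, it suffices to prove $H(T)\le C\varepsilon^{-2}$. Lemmas 2.2 and 3.1 give

$$
C\varepsilon^{-2}\ge\sum_{k<K}\lambda_k^2\ge c\sum_{k<K}\frac{s_{k+1}-s_k}{V(s_k)}\ge c\int_{s_0}^{s_K}\frac{ds}{V(s)} .
$$

As $V\ge1$ and $s_0\le C\varepsilon^{-2}$, we get $\int_0^{s_K}ds/V(s)\le C\varepsilon^{-2}$. Because $H(T)\le1+\int_0^Tds/V(s)$, this settles the case $s_K\ge T$.

Suppose that $s_K<T$. Summing Lemma 3.1 gives

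$$
K\le Cs_KV(s_K). \tag{5}
$$

If $T^2\le K$, then $V(s_K)\ge cT$, so $\int_{s_K}^Tds/V(s)\le C$. If $TV(T)\le K$, then $s_K\ge cT$, and monotonicity of $V$ gives $\int_0^Tds/V(s)\le C\int_0^{s_K}ds/V(s)$. In both cases $H(T)\le C\varepsilon^{-2}$. ∎

The choice $V\equiv n$, $T=K/n$ recovers the $O(n/\sqrt K)$ bound of [1].

### 3.2. Rate under strong monotonicity

A margin limits the total time, and hence the volume that the residual can fill.

**Theorem 3.3 (Complexity with a margin).** *Let $m>0$, $0<\varepsilon\le1/2$ and $T=m^{-1}\log(1/\varepsilon)$. Then $\|r^k\|\le\varepsilon$ for some*

$$
k\le CT\,V(CT).
$$

*Proof.* Suppose that $\|r^k\|>\varepsilon$ for all $k\le K$. Lemma 2.2 gives $\varepsilon<(L+2)e^{-cmt_K}$, so $t_K\le CT$. Also $\log(1/\varepsilon)=mT\le LT$, so $s_K\le CT$. The claim follows from (5) and $T\ge c$. ∎

With $V\equiv n$, every admissible instance is solved in $O(nm^{-1}\log(1/\varepsilon))$ iterations.

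## 4. Lower bounds

In this section $i_k$ may be any index with $R_{i_k}(x^k)\ne0$.

### 4.1. Linear instances and test waves

Suppose that $\operatorname{sym}(M)\succeq mI$, $\|M\|\le L$ and $\|z^0\|\le1$. Define an admissible instance by

$$
A=I+M,\qquad x^*=(1+\Gamma L)\mathbf 1,\qquad b=Mx^*,\qquad x^0=x^*+z^0 .
$$

We call it the *linear instance* $(M,z^0)$. By Lemma 2.2, the error $z^k=x^k-x^*$ has norm at most one. Thus $x_i^k\ge\Gamma L\ge\gamma_i|(Mz^k)_i|$, and both $x^k$ and $y^k$ are nonnegative. It follows that

$$
R(x^k)=r^k=Mz^k,\qquad v^k=r^k-Md^k,\qquad r^{k+1}=(I-\lambda_kM)r^k+\lambda_kM^2d^k . \tag{6}
$$

Since $d^k$ has one nonzero entry, it has little effect on a component of the residual that spreads out quickly. The next lemma makes this precise.

**Lemma 4.1 (Test wave).** *Consider a linear instance. Let $U$ be a subspace and $J:U\to U$ a skew-symmetric map with $M^\top=mI-J$ on $U$. Let $\psi\in U$ satisfy $\|\psi\|\le1$ and $\beta:=\langle r^0,\psi\rangle>0$. Suppose that $T>0$, $mT\le1/2$ and*

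$$
\int_0^{4T}\bigl\|(mI-J)^2e^{-tJ}\psi\bigr\|_\infty^2\,dt+\Gamma\bigl\|(mI-J)^2\psi\bigr\|^2\le\frac{\beta^2}{16\Gamma}. \tag{7}
$$

*Then $\|r^k\|\ge\beta/4$ for all $k\le c\beta^2T^2$.*

*Proof.* Fix a run of the method and an iterate $k$ with $t_k\le T$. For $j<k$ define

$$
\mu_j=\frac{\lambda_j}{1-m\lambda_j}\in[\lambda_j,2\lambda_j],\qquad \psi^0=\psi,\qquad \psi^{j+1}=(I+\mu_jJ)^{-1}\psi^j .
$$

Then $\|\psi^j\|\le1$ and $(I-\lambda_jM^\top)\psi^{j+1}=(1-m\lambda_j)\psi^j$. By (6),

$$
\langle r^{j+1},\psi^{j+1}\rangle=(1-m\lambda_j)\langle r^j,\psi^j\rangle+\lambda_j\langle d^j,(mI-J)^2\psi^{j+1}\rangle .
$$

We have $\prod_{j<k}(1-m\lambda_j)\ge1/2$ and $\|d^j\|_1=\|d^j\|$. Cauchy–Schwarz and Lemma 2.2 therefore give

$$
\|r^k\|\ge\frac\beta2-\Bigl(\Gamma\sum_{j<k}\mu_j\|(mI-J)^2\psi^{j+1}\|_\infty^2\Bigr)^{1/2}. \tag{8}
$$

To bound the sum, let $\xi_0,\xi_1,\dots$ be independent exponential random variables of mean one, and put $\tau_j=\sum_{i<j}\mu_i\xi_i$. Since

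$$
(I+\mu J)^{-1}=\int_0^\infty e^{-s}e^{-\mu sJ}\,ds,
$$

we have $\psi^j=\mathbb E\,e^{-\tau_jJ}\psi$. Let $f(t)$ be the integrand in (7). By Jensen's inequality, the $j$th summand in (8) is at most

$$
\mu_j\mathbb Ef(\tau_{j+1})=\mathbb E\int_0^\infty e^{-s/\mu_j}f(\tau_j+s)\,ds=\mathbb E\int_{\tau_j}^{\tau_{j+1}}f(t)\,dt .
$$

The whole sum is thus at most $\mathbb E\int_0^{\tau_k}f(t)\,dt$.

Now $\mathbb E\tau_k\le2T$ and $\operatorname{Var}\tau_k=\sum_{j<k}\mu_j^2\le4\Gamma T$. The inequality $(x-2T)_+\le x^2/(8T)$ gives $\mathbb E(\tau_k-4T)_+\le\Gamma/2$. Also $f(t)\le\|(mI-J)^2\psi\|^2$ for all $t$. Hence the sum is bounded by the left side of (7), and (8) yields $\|r^k\|\ge\beta/4$. In particular, the method does not stop while $t_k\le T$.

If $K$ is the first index with $t_K>T$, Lemma 2.2 gives

$$
T^2<K\sum_{j<K}\lambda_j^2\le CK\beta^{-2}.
$$

Thus $t_k\le T$ for all $k\le c\beta^2T^2$. ∎

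### 4.2. A low-frequency wave that spreads rapidly

For $0<\omega<1$, put $\alpha_j=1$ for even $j$ and $\alpha_j=1-\omega$ for odd $j$. Define a skew-symmetric operator on sequences indexed by $\mathbb Z$ by

$$
(J_\infty u)_j=\alpha_{j-1}u_{j-1}-\alpha_ju_{j+1}.
$$

Let $J_N$ be its principal submatrix on $|j|\le N$. Given positive integers $n_j$ for $|j|\le N$, which will be layer sizes, set

$$
\Sigma:=1+\sum_{p=0}^{\lfloor\log_2N\rfloor}\max\bigl\{1/n_j:\ 2^p\le|j|<2^{p+1},\ |j|\le N\bigr\}.
$$

We use van der Corput's estimate [12, Chapter VIII, §1.2]: if $\varphi$ is real and smooth with $|\varphi''|\ge s>0$ on a compact interval, then for smooth $a$,

$$
\Bigl|\int ae^{\mathrm i\varphi}\Bigr|\le Cs^{-1/2}\Bigl(\sup|a|+\int|a'|\Bigr)
$$

with an absolute constant $C$.

**Lemma 4.2 (Dispersion).** *There is an absolute $\omega_0>0$ with the following property. If $0<\omega\le\omega_0$ and $N\ge\omega^{-7}$, there is a real vector $\psi=(\psi_j)_{|j|\le N}$ with $\psi_0=\sqrt\omega$ such that, for $q=0,1,2$,*

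$$
\|J_N^q\psi\|\le C\omega^q,\qquad \int_0^{N/7}\max_{|j|\le N}\frac{|(J_N^qe^{-tJ_N}\psi)_j|^2}{n_j}\,dt\le C\omega^{2q}\Sigma .
$$

*Proof.* For $\eta\in[1/2,1]$, let

$$
g(\eta)=\frac{1-(1-\omega)e^{\mathrm i\omega\eta}}\omega,\qquad h(\eta)=|g(\eta)|.
$$

As $\omega\to0$, $g$ tends to $1-\mathrm i\eta$ and $h$ tends to $\sqrt{1+\eta^2}$, uniformly with all derivatives. Choose $\omega_0$ so that $1/3\le h'\le1$ and $h''\ge1/4$ for $\omega\le\omega_0$.

Direct substitution shows that the sequence

$$
w^\eta_{2p}=e^{\mathrm i\omega p\eta},\qquad w^\eta_{2p+1}=\frac{g(\eta)}{\mathrm ih(\eta)}e^{\mathrm i\omega p\eta}\qquad(p\in\mathbb Z)
$$

satisfies $J_\infty w^\eta=\mathrm i\omega h(\eta)w^\eta$. Fix a real smooth function $\chi$ supported in $[1/2,1]$ with $\int\chi=1$, and set

$$
u(t)=\sqrt\omega\,\operatorname{Re}\int\chi(\eta)e^{-\mathrm i\omega th(\eta)}w^\eta\,d\eta .
$$

Then $u'=-J_\infty u$ and $u_0(0)=\sqrt\omega$. Parseval's identity gives $\|J_\infty^qu(t)\|\le C\omega^q$.

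Let $p=\lfloor j/2\rfloor$. The entry $(J_\infty^qu(t))_j$ is $\omega^{q+1/2}$ times the real part of an oscillatory integral with phase $\varphi(\eta)=\omega(p\eta-th(\eta))$. Its amplitude is compactly supported, with derivatives bounded uniformly in $\omega$. There are two cases.

* If $|p|\le t/6$ or $|p|\ge2t$, then $|\varphi'|\ge c\omega(t+|p|)$, while $|\varphi''|+|\varphi'''|\le C\omega t$. Two integrations by parts, together with the trivial bound, show that the integral is at most $C(1+\omega t+\omega|p|)^{-2}$ in modulus.
* Otherwise $|j|/6<t<6|j|$, and van der Corput's estimate gives the bound $C(\omega t)^{-1/2}$.

Thus, for $t\ge0$,

$$
|(J_\infty^qu(t))_j|^2\le C\omega^{2q}\Bigl[\frac\omega{(1+\omega t+\omega|j|)^4}+\frac{\mathbf 1\{|j|/6<t<6|j|\}}t\Bigr], \tag{9}
$$

where the last term is zero at $t=0$.

Divide by $n_j$, maximize over $|j|\le N$, and integrate in $t$. The first term in brackets contributes at most $1/3$. In the second term, the block $2^p\le|j|<2^{p+1}$ contributes only for $2^p/6<t<12\cdot2^p$, and the integral of $1/t$ over that interval is $\log72$. This proves the required integral estimate for $u$.

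It remains to truncate. Let $\Pi$ denote restriction to $|j|\le N$, and put $\psi=\Pi u(0)$. For $t\le N/7$ and $|j|\ge N$, (9) gives $|u_j(t)|\le C\omega^{-3/2}N^{-2}$. For $q\le2$, the vector $J_N^q\Pi u-\Pi J_\infty^qu$ involves only the entries with $N\le|j|\le N+2$, so its norm obeys the same bound.

The case $q=1$, Duhamel's formula and orthogonality of $e^{-tJ_N}$ give $\|e^{-tJ_N}\psi-\Pi u(t)\|\le C\omega^{-3/2}N^{-1}$. Since $\|J_N\|\le2$, we obtain

$$
\|J_N^qe^{-tJ_N}\psi-\Pi J_\infty^qu(t)\|\le C\omega^{-3/2}N^{-1}\qquad(q\le2,\ 0\le t\le N/7).
$$

As $N\ge\omega^{-7}$, this error is at most $C\omega^2$, and the integral of its square is at most $C\omega^4$. Both claims follow. ∎

### 4.3. Sharpness of the best-iterate rate

We now replace each site of the chain by a set of unknowns. A *layered graph* of depth $N$ has disjoint layers $\mathcal L_j$ of sizes $n_j$, $|j|\le N$, with $n_0=1$. For $-N\le j<N$, it has a probability distribution $\pi_j$ on $\mathcal L_{j+1}\times\mathcal L_j$ with uniform marginals. Its edges are the pairs of positive probability.

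**Proposition 4.3 (Layered instances).** *There is a constant $N_0$ with the following property. For every layered graph of odd depth $N\ge N_0$ and every $0\le m\le L/(8N)$, there is an admissible instance with margin $m$ and this coupling graph such that $r^0$ is supported on the single vertex of $\mathcal L_0$ and*

$$
\|r^k\|\ge c\,\Sigma^{-1/2}\qquad\text{for all }k\le cN^2/\Sigma .
$$

*Proof.* Put $\omega=c_0\Sigma^{-1/2}$, with a small constant $c_0\le\omega_0$ to be chosen. Since $\Sigma\le2+\log_2N$, we can then choose $N_0$ so that $N\ge\omega^{-7}$.

Let $B_j=\sqrt{n_jn_{j+1}}\,\pi_j$. Its row sums are $\sqrt{n_j/n_{j+1}}$ and its column sums are $\sqrt{n_{j+1}/n_j}$, so $\|B_j\|\le1$. Let $\mathcal J$ have the block $\alpha_jB_j$ in position $(j+1,j)$, the block $-\alpha_jB_j^\top$ in position $(j,j+1)$, and zeros elsewhere. Then $\mathcal J$ is skew-symmetric and $\|\mathcal J\|\le2$. Define an isometry $E$ by letting $Eu$ equal $u_j/\sqrt{n_j}$ on $\mathcal L_j$. It satisfies

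$$
\mathcal JE=EJ_N,\qquad \|Eu\|_\infty^2=\max_j u_j^2/n_j .
$$

Define $\zeta$ by $\zeta_{2p+1}=-\sqrt\omega(1-\omega)^p$ for $1\le2p+1\le N$, with all other entries zero. Then $\|\zeta\|^2\le1/(2-\omega)\le1$. Because $N$ is odd, $J_N\zeta=\sqrt\omega\,e_0$.

Set $a=L/8$ and $M=mI+a\mathcal J$, so that $\|M\|\le3L/8$. Take $z^0=E\zeta$ if $m=0$, and $z^0=M^{-1}a\mathcal JE\zeta$ otherwise. Since $\mathcal J$ is skew-symmetric, $\|z^0\|\le1$ in both cases. The linear instance $(M,z^0)$ has $r^0=a\sqrt\omega\,Ee_0$.

Apply Lemma 4.1 with $U=\operatorname{range}E$, $J=a\mathcal J$ and $T=N/(28a)$. As test vector use $c_1E\psi$, where $\psi$ comes from Lemma 4.2 and the constant $c_1$ makes its norm at most one. Then

$$
\beta=c_1a\omega,\qquad mT\le1/28,\qquad m\le a/N\le a\omega .
$$

Expanding $(mI-J)^2$ and using Lemma 4.2 bounds the left side of (7) by $C\omega^4\Sigma=Cc_0^2\omega^2$. Hence (7) holds for small $c_0$, and Lemma 4.1 gives the result. ∎

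Let $\mathcal E_V(K)$ be the supremum of $\min_{k\le K}\|r^k\|$ over all runs of CPPC on admissible instances with profile $V$, in all dimensions.

**Theorem 4.4 (Exact dimension-free rate).** *Let $V$ be nondecreasing with $V(j)\ge3j+1$. For all $K\ge1$,*

$$
\mathcal E_V(K)\asymp\Bigl(1+\sum_{1\le j\le\sqrt K}\frac1{V(j)}\Bigr)^{-1/2},
$$

*with constants independent of $V$. In particular, $\mathcal E_V(K)\to0$ if and only if $\sum_j1/V(j)=\infty$. The lower bound holds for every coordinate selection rule, with an initial residual that has one nonzero entry.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound we first choose layer sizes for a given depth $N$. Let $P=\lfloor\log_2N\rfloor$ and, for $0\le p\le P$, put

$$
\sigma_p=\sum_{q=p}^P\Bigl(\frac23\Bigr)^{q-p}\frac{2^q}{V(2^q)},\qquad n_j=\max\Bigl\{1,\Bigl\lfloor\frac1{32\sigma_p}\Bigr\rfloor\Bigr\}\quad(2^p\le|j|<2^{p+1}).
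$$

Take $n_0=1$, and let each $\pi_j$ be the uniform distribution.

If $2^q\le s<2^{q+1}$ and $s\le N$, then $1/\sigma_p\le(3/2)^{q-p}2^{-q}V(s)$ for $p\le q$. Therefore

$$
\sum_{|j|\le s}n_j\le2s+1+\sum_{p\le q}\frac{2^{p+1}}{32\sigma_p}\le\frac34V(s)+\frac{V(s)}{16}\sum_{i\ge0}\Bigl(\frac34\Bigr)^i=V(s).
$$

Thus the instance of Proposition 4.3 has profile $V$. Moreover, $1/n_j\le64\sigma_p$ on the $p$th block, and

$$
\sum_p\sigma_p\le3\sum_{q=0}^P\frac{2^q}{V(2^q)}\le6H(N).
$$

Hence $\Sigma\le CH(N)$.

Now put $H_0=H(\sqrt K)$. For a large constant $D\ge\max\{2,N_0\}$, choose an odd $N$ between $D\sqrt{H_0K}$ and $2D\sqrt{H_0K}$. Since $V(j)\ge j$,

$$
H(N)\le H_0+1+\log(N/\sqrt K)\le(3+\log2D)H_0 .
$$

It follows that $N^2/\Sigma\ge cD^2K/(3+\log2D)$. For $D$ large enough, Proposition 4.3 covers every $k\le K$ and gives $\|r^k\|\ge cH_0^{-1/2}$. ∎

### 4.4. Sharpness under strong monotonicity

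For polynomial growth, the powers of both $m^{-1}$ and $\log(1/\varepsilon)$ in Theorem 3.3 are necessary. The example moves the residual along a path and then divides it among many leaves.

**Theorem 4.5 (Exact complexity with a margin).** *Fix an integer $\nu\ge1$, let $V(j)=(2j+1)^\nu$, and allow constants to depend also on $\nu$. For all sufficiently small $m>0$ and $e^{-1/m}\le\varepsilon\le m^3$, the worst-case number of iterations needed to reach $\|r^k\|\le\varepsilon$ on admissible instances with margin $m$ and profile $V$ is*

$$
\Theta\Bigl(\bigl(m^{-1}\log(1/\varepsilon)\bigr)^{\nu+1}\Bigr).
$$

*The lower bound holds for every coordinate selection rule.*

*Proof.* The upper bound is Theorem 3.3. Put $T=m^{-1}\log(1/\varepsilon)$ and

$$
a=\tfrac18\min\{L,1/\Gamma\},\qquad P=\lfloor T\min\{1/2,a/400\}\rfloor,\qquad Q=P^\nu .
$$

We have $T\le m^{-2}$. For small $m$, also $m\le a/32$ and $1/m\le P\le m^{-2}-2$.

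Take path indices $j=0,\dots,P$ and $Q$ leaf indices $l$. With $z_{-1}=0$, define

$$
(Mz)_j=(a+m)z_j-az_{j-1},\qquad (Mz)_l=2m\bigl(z_l-z_P/\sqrt Q\bigr).
$$

Then $\|M\|\le3a\le L$. The path contributes at least $m\sum_jz_j^2+\frac a2z_P^2$ to $\langle z,Mz\rangle$, and the leaves contribute at least $m\sum_lz_l^2-mz_P^2$. Hence $\operatorname{sym}(M)\succeq mI$.

With $\theta=a/(a+m)$, let $z_j^0=m\theta^j$ and $z_l^0=m\theta^P/\sqrt Q$. Then $\|z^0\|\le1$ and $r^0=(a+m)m\,e_0$. The linear instance $(M,z^0)$ has profile $V$.

*Signs.* Write $M=\Delta-G$, with $\Delta$ diagonal and $G\ge0$ strictly lower triangular. Then $M^{-1}\ge0$, and the entries of $\Gamma\Delta$ are at most $1/4$. If $r^k\ge0$, then $0\le d^k\le\Gamma r^k$, so (6) gives $\frac34r^k\le v^k\le r^k+\Gamma Gr^k$. Therefore

$$
r^{k+1}=r^k-\lambda_k\Delta v^k+\lambda_kGv^k\ge\tfrac34r^k+\tfrac12\lambda_kGr^k\ge0 .
$$

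By induction, $r^k$, $v^k$, $z^k=M^{-1}r^k$ and $z^k-d^k=M^{-1}v^k$ are all nonnegative.

*Leaves.* Each leaf satisfies

$$
z_l^{k+1}=(1-2m\lambda_k)z_l^k+2m\lambda_kd_l^k+2m\lambda_k\frac{z_P^k-d_P^k}{\sqrt Q},\qquad 0\le d_l^k\le2m\Gamma z_l^k .
$$

The last term is nonnegative and common to all leaves. Since $2m\lambda_k\le1/4$, induction gives

$$
z_l^k\ge\frac{u_k}{\sqrt Q},\qquad \frac{\max_lz_l^k}{\min_lz_l^k}\le e^{8\Gamma m^2t_k},\qquad\text{where }u_k:=m\theta^Pe^{-4mt_k}. \tag{10}
$$

While $t_k\le32P/a$, we have $t_k\le m^{-2}$, so the ratio in (10) is bounded. In the same range,

$$
\|r^k\|\ge m\|z^k\|\ge mu_k\ge m^2e^{-129mP/a}\ge\varepsilon^{2/3+129/400}>\varepsilon . \tag{11}
$$

*Path.* Let $\phi(r)=\sum_{j=0}^P2^{-j}r_j$. Then $\phi(Mv^k)\ge\frac a2\phi(v^k)\ge\frac a4\phi(r^k)$, so $\phi(r^k)\le2am\,e^{-at_k/4}$. Summing the path equations now yields

$$
az_P^k\le\sum_{j=0}^Pr_j^k\le2^P\phi(r^k)\le2a\,u_k\,e^{P-at_k/8}.
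$$

For $t_k\ge16P/a$ and small $m$, the right side is at most $mu_k/\sqrt Q$, because $P\ge1/m$. By (10), we then have $mz_l^k\le r_l^k\le2mz_l^k$, and no path residual exceeds a leaf residual.

Consequently $\|r^k\|_\infty^2\le C\|r^k\|^2/Q$ whenever $16P/a\le t_k\le32P/a$. Lemma 2.1 gives $\lambda_k\le C/Q$ on this interval. The time enters the interval at most $\Gamma$ beyond its left end, so crossing it takes at least $cPQ\ge cT^{\nu+1}$ iterations. By (11), the tolerance is not reached earlier. ∎

## 5. Consequences for structured matrices

**Band matrices.** Suppose that $a_{ij}=0$ for $|i-j|>w$ and that $r^0$ has one nonzero entry. The worst-case best-iterate residual over all dimensions is

$$
\Theta\Bigl(\bigl(1+w^{-1}\log K\bigr)^{-1/2}\Bigr).
$$

The upper bound is Theorem 3.2 with $V(j)=2wj+1$. For the lower bound, take $n_j=w$ for $j\ne0$ and $\pi_j=I/w$ between layers of size $w$. The natural ordering has bandwidth $w$, and $\Sigma\le1+(1+\log_2N)/w\le CH(N)$. The last paragraph of the proof of Theorem 4.4 then applies unchanged.

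**Band matrices with a margin.** If $r^0$ is supported on $s$ consecutive indices, Theorem 3.3 gives $O(T(s+wT))$ iterations, with $T=m^{-1}\log(1/\varepsilon)$. This covers the banded tests with contiguous support in [1].

The exponent of $1/m$ is sharp already for tridiagonal matrices. For small $m$, apply Proposition 4.3 with $n_j=1$ and the largest odd $N\le L/(8m)$. The residual stays above $c/\sqrt{\log(1/m)}$ for $cm^{-2}/\log(1/m)$ iterations.

**Planar grids.** Consider the nearest-neighbor graph on $\{-N,\dots,N\}^2$, with $n=(2N+1)^2$ and $N\ge N_0$ odd. For $0\le j\le N$, let

$$
\mathcal L_j=\{(p,q):p,q\ge0,\ p+q=j\},\qquad \mathcal L_{-j}=-\mathcal L_j .
$$

We use the Pólya urn flow, as in [13]. Give the edges from $(p,q)\in\mathcal L_j$ to $(p+1,q)$ and $(p,q+1)$ the probabilities

$$
\frac{p+1}{(j+1)(j+2)}\qquad\text{and}\qquad\frac{q+1}{(j+1)(j+2)},
$$

and reflect them for the negative layers. Both marginals are uniform, and $\Sigma\le3$. Leave the other grid points uncoupled, with zero initial error.

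Proposition 4.3 gives a monotone AVE with a five-point sparsity pattern and a one-point initial residual for which $\|r^k\|\ge c$ for all $k\le cn$. Thus localization and local coupling alone give no dimension-free bound in the plane.

**Effect of dimension.** In the band construction, take $w=\lceil\log N\rceil$. Then $n=2Nw+1$ and $\Sigma\le C$, so the residual stays above a constant for $cn^2/\log^2n$ iterations. The $O(n^2)$ iteration bound of [1] at fixed accuracy is therefore sharp up to logarithms, even with logarithmic bandwidth and a one-point initial residual.

**The safeguard parameter.** The matrices of Proposition 4.3 have $M_{ii}=m$, so $\ell$ determines their predictor step when $m$ is small. Decreasing $\ell$ does not remove the obstruction. Replace $M$ by

$$
M\otimes I_2+\frac L4\,I\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
$$

and tensor $z^0$ and the test vector with $(1,1)^\top/\sqrt2$. The new matrix has norm at most $L$, and the added term is positive semidefinite and vanishes on the test subspace. Hence Lemma 4.1 applies as before. All diagonal entries are now at least $L/4$, so every $\ell\le L/4$ gives the same method. The volumes are only doubled.

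**A multicolor predictor.** The dependence on volume growth can be removed without introducing a line search. Suppose that the coupling graph has a proper coloring with $p$ colors, as in multicolor relaxation. Choose the color class $\mathcal C$ maximizing $\sum_{i\in\mathcal C}R_i(x^k)^2$, and use

$$
d^k=\sum_{i\in\mathcal C}\gamma_iR_i(x^k)e_i .
$$

Distinct indices of $\mathcal C$ are uncoupled, so (4) holds for each of them. By (3), $c\|r^k\|^2/p\le\|d^k\|^2\le\Gamma^2\|r^k\|^2$. The proof of Lemma 2.1 then gives $\lambda_k\ge c/p$, and Lemma 2.2 is unchanged.

This variant has best-iterate residual $O(p/\sqrt K)$ and, with a margin, needs $O(pm^{-1}\log(1/\varepsilon))$ iterations. Here $p=w+1$ for band matrices and $p=2$ for five-point stencils. The cost is at most one additional matrix–vector product per iteration.

## 6. Conclusion

For profiles with $V(j)\ge3j+1$, localization gives CPPC a dimension-free guarantee exactly when $\sum_j1/V(j)$ diverges, and the partial sums determine the worst-case rate. Band matrices satisfy this condition and planar grids do not. With a margin, $O(T\,V(CT))$ iterations suffice for every profile. The greedy rule attains the best worst-case orders in Theorems 4.4 and 4.5 among all coordinate selection rules.

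Two questions remain. The example of Theorem 4.5 has a vertex of large degree, so it does not show that the exponent $\nu+1$ is attained on a lattice of dimension $\nu\ge2$. All our hard instances also have positive solutions, and better rates may hold when the solution itself is sparse.

## References

[1] H. Wang, Y. Xia, A line-search-free coordinate proximal predictor–corrector method for monotone absolute value equations, arXiv:2608.24346, 2026.

[2] O. L. Mangasarian, R. R. Meyer, Absolute value equations, Linear Algebra Appl. 419 (2006) 359–367.

[3] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, P. M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319, 2024.

[4] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. Mat. Metody 12 (1976) 747–756.

[5] M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998, pp. 355–369.

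[6] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.

[7] X. Liu, Y. Xia, Mini-extragradient methods, preprint, 2025.

[8] R. Andersen, F. Chung, K. Lang, Local graph partitioning using PageRank vectors, in: Proc. 47th IEEE FOCS, 2006, pp. 475–486.

[9] J. M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973) 251–270.

[10] A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps, Portugal. Math. 46 (1989) 245–258.

[11] W. P. Su, J. R. Schrieffer, A. J. Heeger, Solitons in polyacetylene, Phys. Rev. Lett. 42 (1979) 1698–1701.

[12] E. M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, 1993.

[13] D. A. Levin, Y. Peres, Pólya's theorem on random walks via Pólya's urn, Amer. Math. Monthly 117 (2010) 220–231.
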